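# Sharp Conditions on the Viscosity Term for Strongly Quasinonexpansive Mappings in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

Wongchan and Saejung (2011) proved that the viscosity process driven by a contraction $f$ converges for all demiclosed strongly quasinonexpansive mappings and all vanishing nonsummable parameters. Working on the whole Hilbert space, we show how far the assumption on $f$ can be relaxed. Their theorem holds for a continuous affine $f\ne I$ only if $f$ is a contraction. It holds for a Lipschitz strong pseudocontraction exactly when Rothe's boundary condition is satisfied on arbitrarily large spheres about each point. For slowly varying parameters, the threshold within this class is given instead by a maximal cycle mean, and in dimension at least two we characterize the parameters that attain it. For Maingé's averaged mappings, by contrast, every Lipschitz strong pseudocontraction can be used.

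## 1. Introduction

Throughout, $H\neq\{0\}$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. A mapping $T:C\to C$ with $\operatorname{Fix}(T)\ne\emptyset$ is *quasinonexpansive* if $\|Tx-p\|\le\|x-p\|$ for $x\in C$ and $p\in\operatorname{Fix}(T)$. It is *strongly quasinonexpansive* if, in addition, $v_n-Tv_n\to0$ for every bounded sequence $\{v_n\}$ and every $p\in \operatorname{Fix}(T)$ with $\|v_n-p\|-\|Tv_n-p\|\to0$. We call $T$ *demiclosed* if $v_n\rightharpoonup v$ and $v_n-Tv_n\to0$ imply $Tv=v$. The demiclosed strongly quasinonexpansive self-mappings of $C$ form the class $\mathcal S(C)$, and $\mathcal S:=\mathcal S(H)$.

The viscosity approximation process is

$$x_1\in C,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n. \tag{1.1}$$

A sequence $\{\alpha_n\}$ in $(0,1)$ is *admissible* if

(C1) $\alpha_n\to0$,

(C2) $\sum_n\alpha_n=\infty$.

Moudafi [1] and Xu [2] proved strong convergence for contractions $f$ and nonexpansive $T$ with a fixed point, under an additional regularity condition on $\{\alpha_n\}$. Maingé [3] dispensed with that condition for demiclosed *averaged* mappings $T=(1-\omega)I+\omega T_0$, where $T_0$ is quasinonexpansive and $0<\omega<1$. Wongchan and Saejung corrected his argument and enlarged the class of mappings.

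**Theorem 1.1** (see [4, Theorem 2.3]). *If $T\in\mathcal S(C)$, $f:C\to C$ is a contraction and $\{\alpha_n\}$ is admissible, then (1.1) converges strongly to the point $z\in\operatorname{Fix}(T)$ satisfying*

$$\langle f(z)-z,q-z\rangle\le0\qquad(q\in\operatorname{Fix}(T)). \tag{1.2}$$

Problem (1.2) has a unique solution for many other $f$. It suffices that $f$ be a Lipschitz *strong pseudocontraction*, that is, a Lipschitz mapping for which some $\kappa\in[0,1)$ satisfies

$$\langle f(x)-f(y),x-y\rangle\le\kappa\|x-y\|^2\qquad(x,y\in C).$$

Such mappings are standard in the hybrid steepest descent method, which evaluates $f$ at $Tx_n$ rather than at $x_n$; see [5] and the discussion in [6]. The closest results on (1.1) itself retain a contractive hypothesis. Suzuki [7] allows Meir–Keeler contractions when $T$ is nonexpansive. Aoyama and Kohsaka [8] impose the contraction inequality only when one of the two points lies in the fixed-point set. The recent sharp thresholds of Sulaver [9] concern resolvent and relaxation parameters, with $f$ a contraction. We know of no published determination of the mappings $f$ that can be used on an unbounded domain.

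The following observation supplies examples. Suppose that $T:H\to H$ and that each bounded set admits a constant $k<1$ with

$$\|Tx\|\le k\|x\|\quad\text{on that set}. \tag{1.3}$$

Then $(1-k)\|x\|\le\|x\|-\|Tx\|\le\|x-Tx\|\le2\|x\|$ there. Hence $T\in\mathcal S$ and $\operatorname{Fix}(T)=\{0\}$.

*Example 1.2.* On $\mathbb R$, the mapping $Tx=\tanh x-x$ satisfies (1.3), and $f(x)=-3x$ is a Lipschitz strong pseudocontraction. For $\alpha_n=1/(n+1)$ and $x_1=2$ we have $|x_{n+1}|\ge(1+2\alpha_n)|x_n|-1$, so $|x_n|\ge n+1$.

No such example exists for averaged mappings, so the wider class in Theorem 1.1 restricts the choice of $f$. Our aim is to determine this restriction when $C=H$.

## 2. Result

We take $C=H$, except in Lemma 2.4 and the preparations for it. The pair $(f,\{\alpha_n\})$ is called *convergent* if (1.1) converges strongly for every $T\in\mathcal S$ and every $x_1$. It is called *explosive* if $\|x_n\|\to\infty$ for some $x_1$ and some $C^\infty$ mapping $T\in\mathcal S$ with exactly one fixed point.

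Our first condition is a large-scale form of Rothe's boundary condition [10].

(R) For each $p\in H$ there are arbitrarily large $r$ such that $\|f(x)-p\|\le r$ whenever $\|x-p\|=r$.

The second uses cycle means, a notion familiar from weighted graphs [11]. A *cycle* is a list $v_1,\dots,v_m$ of unit vectors, $m\ge1$, extended periodically. For unit vectors $v,v'$ and $r>0$, put $g_r(v,v')=\langle f(rv),v'\rangle/r$, and define

$$\mu_r(f)=\sup_{\text{cycles}}\frac1m\sum_{j=1}^mg_r(v_j,v_{j+1}),\qquad \mu(f)=\liminf_{r\to\infty}\mu_r(f). \tag{2.1}$$

The *weight* of a finite interval $J$ of indices is $\alpha(J)=\sum_{n\in J}\alpha_n$. Put

$$V_N=\sup\Big\{\sum_{n\in J}|\alpha_{n+1}-\alpha_n| : J\subset[N,\infty)\text{ an interval},\ \alpha(J)\le1\Big\},$$

and consider the condition

(C3) $V_N\to0$.

It follows from either of the conditions $\sum_n|\alpha_{n+1}-\alpha_n|<\infty$ and $\alpha_{n+1}/\alpha_n\to1$ used in [2]. In particular, every monotone admissible sequence satisfies it.

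Finally, a *gauge* is a nondecreasing function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$ and $0<\varphi(t)\le t^2$ for $t>0$. Let $\mathcal S_\varphi$ consist of the demiclosed mappings $T:H\to H$ with $\operatorname{Fix}(T)\neq\emptyset$ and

$$\|Tx-p\|^2\le\|x-p\|^2-\varphi(\|x-Tx\|)\qquad(x\in H,\ p\in\operatorname{Fix}(T)). \tag{2.2}$$

Then $\mathcal S_\varphi\subset\mathcal S$. Averaged mappings satisfy (2.2) with $\varphi(t)=(1-\omega)t^2$.

Our main results are the following three theorems.

**Theorem 2.1.** *Let $f:H\to H$ be Lipschitz.*

(i) *If $f$ is a strong pseudocontraction satisfying* (R), *then $(f,\{\alpha_n\})$ is convergent for every admissible $\{\alpha_n\}$.*

(ii) *If* (R) *fails, then $(f,\{\alpha_n\})$ is explosive for some admissible $\{\alpha_n\}$.*

**Theorem 2.2.** *Fix an admissible sequence $\{\alpha_n\}$.*

(i) *If $f:H\to H$ is Lipschitz and $\mu(f)>1$, then $(f,\{\alpha_n\})$ is explosive.*

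(ii) *If* (C3) *holds, then $(f,\{\alpha_n\})$ is convergent for every Lipschitz strong pseudocontraction $f$ with $\mu(f)<1$.*

(iii) *If* (C3) *fails and $\dim H\ge2$, then $(f,\{\alpha_n\})$ is explosive for some Lipschitz strong pseudocontraction $f$ with $\mu(f)<1$.*

**Theorem 2.3.** *Let $\varphi$ be a gauge.*

(i) *If $\limsup_{t\to\infty}\varphi(t)/t^2>0$, then (1.1) converges strongly for every $T\in\mathcal S_\varphi$, every Lipschitz strong pseudocontraction $f$, every admissible $\{\alpha_n\}$ and every $x_1$.*

(ii) *Suppose that $\varphi(t)/t^2\to0$ as $t\to\infty$. Let $f(x)=Bx+b$, where $B$ is bounded and linear with $\|B\|>1$. Then $\|x_n\|\to\infty$ for some nonexpansive $T\in\mathcal S_\varphi$, some admissible $\{\alpha_n\}$ and some $x_1$.*

In each convergence statement the limit is the solution of (1.2), by Lemma 2.4 below.

We begin with some preparations. We write $L$ for a Lipschitz constant of $f$. Suppose that $f:C\to C$ is a Lipschitz strong pseudocontraction and $T\in\mathcal S(C)$. The set $\operatorname{Fix}(T)$ is closed and convex (see [4]). For small $t>0$, the mapping $f_t=(1-t)I+tf$ is a contraction, since $(1-t)^2+2t(1-t)\kappa+t^2L^2<1$. The fixed point $z$ of $P_{\operatorname{Fix}(T)}f_t$, where $P$ denotes the metric projection, is the unique solution of (1.2). Put

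$$D(x)=\|x-z\|^2-\|Tx-z\|^2\ge0,\qquad G(x)=\langle f(x)-Tx,Tx-z\rangle .$$

Expanding (1.1) gives

$$\|x_{n+1}-z\|^2=\|x_n-z\|^2-D(x_n)+2\alpha_nG(x_n)+\alpha_n^2\|f(x_n)-Tx_n\|^2. \tag{2.3}$$

Since $G(x)=\langle f(x)-Tx,Tx-x\rangle+\langle x-Tx,x-z\rangle+\langle f(x)-x,x-z\rangle$, we also have

$$\begin{aligned}G(x)\le{}&\big(\|f(x)-Tx\|+\|x-z\|\big)\|x-Tx\|\\&-(1-\kappa)\|x-z\|^2+\langle f(z)-z,x-z\rangle.\end{aligned} \tag{2.4}$$

The first lemma uses strong quasinonexpansiveness and demiclosedness as in [4, Lemma 2.6].

**Lemma 2.4.** *Let $f:C\to C$ be a Lipschitz strong pseudocontraction, let $T\in\mathcal S(C)$, and let $\{\alpha_n\}$ be admissible. Then either $x_n\to z$ or $\|x_n\|\to\infty$.*

*Proof.* Put $s_n=\|x_n-z\|$ and suppose that $\liminf s_n<R<\infty$. Fix $0<\rho<R/2$. We claim that there is $c>0$ such that each $x\in C$ with $\rho\le\|x-z\|\le R$ satisfies $D(x)\ge c$ or $G(x)\le-c$.

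Otherwise this annulus contains points $v_k$ with $D(v_k)\to0$ and $\liminf G(v_k)\ge0$. Then $v_k-Tv_k\to0$, so all weak cluster points of $\{v_k\}$ are fixed points. By (1.2) and (2.4), $\limsup G(v_k)\le-(1-\kappa)\rho^2$, a contradiction.

Both $G$ and $f-T$ are bounded on bounded sets. By (2.3) and (C1), for all large $n$,

$$\rho\le s_n\le R\ \Rightarrow\ s_{n+1}^2\le s_n^2-c\alpha_n,\qquad s_n<\rho\ \Rightarrow\ s_{n+1}\le2\rho .$$

Since $s_n\le R$ infinitely often, (C2) forces $s_n$ to enter $[0,\rho)$ at such an index, and it then remains in $[0,2\rho]$. As $\rho$ is arbitrary, $s_n\to0$. □

Conjugating (1.1) by a translation replaces $f$ by $f(\cdot+p)-p$. For Lipschitz $f$ this changes $g_r$ by at most $(L+1)\|p\|/r$, so it preserves $\mu(f)$. Once the origin has been chosen, put

$$K=1+L+\|f(0)\|,\qquad M=K+2.$$

Then $\|f(x)\|\le K\|x\|$ for $\|x\|\ge1$, and

$$|g_r|\le K,\qquad |g_s-g_r|\le2K|s-r|/r\qquad(r,s\ge1). \tag{2.5}$$

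A finite or infinite sequence $x_1,x_2,\dots$ is a *chain* if its terms have pairwise distinct norms and consecutive terms satisfy

$$\|x_{n+1}-\alpha_nf(x_n)\|<(1-\alpha_n)\|x_n\|. \tag{2.6}$$

**Lemma 2.5.** *If there is an infinite chain with $\|x_n\|\to\infty$, then $(f,\{\alpha_n\})$ is explosive.*

*Proof.* Put $y_n=(x_{n+1}-\alpha_nf(x_n))/(1-\alpha_n)$, so that $\|y_n\|<\|x_n\|$. Choose

$$0<\delta_n<\min\Big\{1,\ \|x_n\|-\|y_n\|,\ \tfrac13\inf_{k\ne n}\|x_k-x_n\|\Big\}.$$

The closed balls with centers $x_n$ and radii $\delta_n$ are disjoint, and a bounded set meets only finitely many of them. Take a smooth $\psi:\mathbb R\to[0,1]$ with $\psi(0)=1$ and $\psi=0$ on $[1,\infty)$. The mapping

$$Tx=\sum_n\psi\big(\|x-x_n\|^2/\delta_n^2\big)\,y_n$$

is smooth, and $Tx_n=y_n$. On the $n$th ball, $\|Tx\|/\|x\|\le\|y_n\|/(\|x_n\|-\delta_n)<1$, and outside the balls $T=0$. Hence (1.3) holds. □

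**Lemma 2.6.** *Let $f$ be Lipschitz and $0<\eta\le1/3$. Write $x_n=s_ne_n$ with $s_n=\|x_n\|$.*

(i) *For each $N$ there are chains $x_1,\dots,x_N$ with $s_N$ arbitrarily large.*

(ii) *A chain $x_1,\dots,x_n$ with $s_n\ge1$ and $M^2\alpha_n\le\eta$ can be extended by a term with any prescribed direction $e_{n+1}$, in such a way that*

$$\alpha_n(g-1-3\eta)\le\log\frac{s_{n+1}}{s_n}\le\alpha_n(g-1),\qquad g=g_{s_n}(e_n,e_{n+1}). \tag{2.7}$$

*In particular, $|\log(s_{n+1}/s_n)|\le M\alpha_n$.*

*Proof.* (i) Given $x_n\ne0$, take a unit vector $v$ with $f(x_n)=\|f(x_n)\|v$. Put $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)tv$, choosing $t\in(s_n/2,s_n)$ so that the norm is new. Then (2.6) holds and $s_{n+1}\ge(1-\alpha_n)s_n/2$. It remains to take $s_1$ large.

(ii) Put $s_{n+1}=s_n(1+t)$ with $t=\alpha_n(g-1-\tau)$, choosing $\tau\in[\eta,2\eta]$ so that this norm is new. We have $|t|\le M\alpha_n\le1/2$ and $t^2\le\eta\alpha_n$. Thus (2.7) follows from $t-t^2\le\log(1+t)\le t$. Decomposing along $e_{n+1}$ and its orthogonal complement gives

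$$\begin{aligned}s_n^{-2}\|x_{n+1}-\alpha_nf(x_n)\|^2&\le(1-\alpha_n-\tau\alpha_n)^2+K^2\alpha_n^2\\&\le(1-\alpha_n)^2-\eta\alpha_n+K^2\alpha_n^2<(1-\alpha_n)^2.\end{aligned}$$

This is (2.6). □

**Lemma 2.7.** *Let $u_1,u_2$ be orthonormal, let $0\le\nu\le1$, and put*

$$B_\nu x=(1+\nu)\langle x,u_1\rangle u_2-(1-\nu)\langle x,u_2\rangle u_1.$$

*Then $\|B_\nu\|=1+\nu$, $\langle B_\nu x,x\rangle\le\nu\|x\|^2$, and $\mu(B_\nu)=1$.*

*Proof.* The first two assertions are immediate. If $v,v'$ have coordinates $(\xi,\zeta)$ and $(\xi',\zeta')$ along $u_1,u_2$, then

$$\langle B_\nu v,v'\rangle\le\tfrac{1+\nu}2(\xi^2+\zeta'^2)+\tfrac{1-\nu}2(\zeta^2+\xi'^2).$$

Summing over a cycle gives $\mu(B_\nu)\le1$. The cycle $u_1,u_2,-u_1,-u_2$ has mean $1$. □

*Proof of Theorem 2.1.* (i) Fix $p\in\operatorname{Fix}(T)$, and take $N$ with $(1+L)\alpha_n\le1$ for $n\ge N$. Choose $r>\|x_N-p\|$ as in (R). If $n\ge N$ and $s=\|x_n-p\|\le r$, then comparison with a nearest point of the sphere gives $\|f(x_n)-p\|\le r+L(r-s)$. Consequently,

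$$\|x_{n+1}-p\|\le r-(r-s)\big(1-(1+L)\alpha_n\big)\le r.$$

The sequence is therefore bounded, and Lemma 2.4 applies.

(ii) After a translation, there is $r_1>0$ such that

$$h(r):=\sup_{\|x\|=r}\|f(x)\|-r>0\qquad(r\ge r_1).$$

The function $h$ is continuous because $f$ is Lipschitz. Put

$$\alpha_{2k-1}=\frac1{k+1},\qquad r_{k+1}=r_k+\tfrac12\alpha_{2k-1}h(r_k).$$

The sequence $\{r_k\}$ increases to infinity, since $h$ has a positive minimum on each compact subinterval of $[r_1,\infty)$. Choose $x_{2k-1}$ with norm $r_k$ and $\|f(x_{2k-1})\|>r_k+h(r_k)/2$. Then

$$\ell_k:=\alpha_{2k-1}\|f(x_{2k-1})\|+(1-\alpha_{2k-1})r_k>r_{k+1}.$$

Let $x_{2k}$ be a positive multiple of $f(x_{2k-1})$ with norm slightly less than $\ell_k$. We can arrange that (2.6) holds for $n=2k-1$, that $\|x_{2k}\|>r_{k+1}$, and that this norm differs from all $r_j$ and all earlier norms.

Since $\|x_{2k+1}\|<\|x_{2k}\|$, inequality (2.6) holds for $n=2k$ when $\alpha_{2k}\in(0,\alpha_{2k-1})$ is small enough. The resulting parameters are admissible, and Lemma 2.5 applies. □

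*Proof of Theorem 2.2.* (i) Choose $\eta\in(0,1/3]$ and $R\ge2$ with $\mu_r(f)>1+6\eta$ for $r\ge R$. Take $h>0$ with $\exp(2Mh)-1\le\eta/(2K)$. Then take $N$ such that $M^2\alpha_n\le\eta$ and $2K\alpha_n\le\eta h$ for $n\ge N$. Partition $[N,\infty)$ into consecutive intervals with weights in $[h,2h]$. We start from a chain with $s_N\ge R$ and extend it one interval at a time.

Let $J=[i,j]$ be the next interval, and suppose that $r:=s_i\ge R$. Choose a cycle $\{v_n\}$ whose $g_r$-mean exceeds $1+6\eta$. Averaging over its cyclic shifts shows that, after a shift,

$$\sum_{n\in J}\alpha_ng_r(v_n,v_{n+1})\ge(1+6\eta)\alpha(J).$$

Apply Lemma 2.6(ii) successively with $e_{n+1}=v_{n+1}$ for $n\in J$. Throughout these steps $|\log(s_n/r)|\le2Mh$. Hence $s_n\ge r/2\ge1$, and $|g_{s_n}-g_r|\le\eta$ by (2.5). Only the first direction $e_i$ may differ from that of the cycle, so

$$\log\frac{s_{j+1}}{s_i}\ge\sum_{n\in J}\alpha_n\big(g_r(e_n,e_{n+1})-1-4\eta\big)\ge2\eta\,\alpha(J)-2K\alpha_i\ge\eta h.$$

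Thus the construction continues and $s_n\to\infty$. Lemma 2.5 completes this part.

(ii) Translate so that $0\in\operatorname{Fix}(T)$. By Lemma 2.4, it suffices to exclude $s_n=\|x_n\|\to\infty$. Suppose that this occurs, and write $x_n=s_ne_n$ for large $n$. Taking the inner product of (1.1) with $e_{n+1}$ and using $\log(1+t)\le t$ gives

$$\log(s_{n+1}/s_n)\le\alpha_n\big(g_{s_n}(e_n,e_{n+1})-1\big). \tag{2.8}$$

Fix $\eta>0$ with $\mu(f)<1-2\eta$, and put $h=\eta/(2K)$. Choose $N$ so that $s_n\ge1$ and $\alpha_n\le1/2$ for $n\ge N$, and

$$2MV_N\le\eta,\qquad 2M\sup_{n\ge N}\alpha_n+MV_N<\log(1+h). \tag{2.9}$$

Next choose $r>s_N$ with $\mu_r(f)<1-2\eta$, and put $a_n=g_r(e_n,e_{n+1})-(1-2\eta)$. Applying (2.1) to the cycle $e_k,\dots,e_{l+1}$ gives

$$\sum_{n=k}^la_n\le1-2\eta+K\le M\qquad(N\le k\le l). \tag{2.10}$$

Let $J=[i,j]\subset[N,\infty)$. For $t>0$, the set $\{n\in J:\alpha_n>t\}$ consists of, say, $m(t)$ maximal intervals. Counting their left endpoints gives

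$$\int_0^\infty m(t)\,dt\le\alpha_i+\sum_{n\in J}|\alpha_{n+1}-\alpha_n|\le\alpha_i+(2\alpha(J)+1)V_N.$$

The last inequality holds because $J$ splits into at most $2\alpha(J)+1$ intervals of weight at most one. Applying (2.10) to each maximal interval and integrating in $t$, we obtain

$$\sum_{n\in J}\alpha_na_n\le M\int_0^\infty m(t)\,dt\le M\alpha_i+MV_N+\eta\,\alpha(J). \tag{2.11}$$

Now let $j+1$ be the first index after $N$ with $s_{j+1}>(1+h)r$, and let $i-1$ be the last index in $[N,j]$ with $s_{i-1}<r$. For $i\le n\le j$ we have $r\le s_n\le(1+h)r$, so $|g_{s_n}-g_r|\le\eta$. By (2.8) and (2.11),

$$\log(1+h)<\log\frac{s_{j+1}}{s_{i-1}}\le K\alpha_{i-1}+\sum_{n=i}^j\alpha_n(a_n-\eta)\le K\alpha_{i-1}+M\alpha_i+MV_N.$$

This is also valid if the sum is empty, and it contradicts (2.9).

(iii) Choose $c\in(0,1)$ with $c<\lim_NV_N$. Put $\delta=c/24$ and $\eta=6\delta^2/100$. With $B=B_{1/2}$ from Lemma 2.7, define

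$$\lambda(t)=1-\eta+\tfrac1{10}\operatorname{dist}(t,\mathbb Z),\qquad f(x)=\lambda(\log\|x\|)Bx,\qquad f(0)=0.$$

We have $|\lambda-1|\le1/20$, and $\|y\|\log(\|x\|/\|y\|)\le\|x-y\|$ for $0<\|y\|\le\|x\|$. Hence $x\mapsto(\lambda(\log\|x\|)-1)x$ is $3/20$-Lipschitz, and $f-B$ is $9/40$-Lipschitz. Thus $f$ is a Lipschitz strong pseudocontraction with $\kappa=3/4$. Moreover, $\mu_r(f)=\lambda(\log r)$, so $\mu(f)=1-\eta$.

*Step 1: the directions.* Take $N\ge2$ with $M^2\alpha_n\le\eta$ for $n\ge N-1$. By the choice of $c$, there are infinitely many disjoint intervals $W=[i,j+1]\subset[N,\infty)$, called *windows*, such that

$$\alpha(W)\le2,\qquad\sum_{n=i}^j|\alpha_{n+1}-\alpha_n|\ge c.$$

In each window put $d_{n+1}=\delta\operatorname{sgn}(\alpha_n-\alpha_{n+1})$ for $i\le n\le j$, and let all other $d_n$ be zero. Define

$$e_n=\cos\theta_n\,u_1+\sin\theta_n\,u_2,\qquad\theta_n=\frac\pi4+\frac{n\pi}2+(-1)^nd_n.$$

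Then

$$\begin{aligned}\beta_n:=\langle Be_n,e_{n+1}\rangle&=\sin(\theta_{n+1}-\theta_n)+\tfrac12\sin(\theta_{n+1}+\theta_n)\\&=\cos(d_n+d_{n+1})+\tfrac12\sin(d_{n+1}-d_n).\end{aligned}$$

Outside the windows, $\beta_n=1$. For all $n$ we have $0\le\beta_n\le2$ and $\beta_n\ge1+\frac12(d_{n+1}-d_n)-3\delta^2$. Since $d_i=d_{j+2}=0$, summation by parts gives

$$\sum_{n\in W}\alpha_n(\beta_n-1)\ge\tfrac12\delta c-6\delta^2=100\eta. \tag{2.12}$$

*Step 2: the radii.* Use Lemma 2.6 to construct a chain with these directions for $n\ge N$ and with $t_N\ge2M+1$, where $t_n=\log s_n$. The construction can be continued while $t_n\ge0$, and

$$t_{n+1}-t_n\ge\alpha_n\big(\lambda(t_n)\beta_n-1-3\eta\big)\ge\alpha_n(\beta_n-1-5\eta).$$

By (2.12), each complete window increases $t_n$ by at least $90\eta$. Within a window, $t_n$ changes by at most $2M$. Outside the windows,

$$t_{n+1}-t_n\ge\alpha_n\big(\tfrac1{10}\operatorname{dist}(t_n,\mathbb Z)-4\eta\big)\ge-4\eta.$$

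Call $t$ *safe* if $[t,t+4\eta]$ has distance at least $40\eta$ from $\mathbb Z$. If $t$ is safe, the last inequality shows that steps outside the windows preserve $[t,\infty)$. The unsafe points form disjoint open intervals of length $84\eta$, so every closed interval of that length contains a safe point. Therefore $t_n$ loses at most $84\eta$ over any stretch of steps outside the windows.

It follows inductively that $t_n\ge t_N-84\eta-2M\ge0$, so the construction never stops. From the start of one window to the start of the next, $t_n$ gains at least $6\eta$. Hence $t_n\to\infty$, and Lemma 2.5 applies. □

*Proof of Theorem 2.3.* (i) By Lemma 2.4, it suffices to exclude $s_n=\|x_n-z\|\to\infty$. Suppose that this occurs. Put $\Lambda=L+2$ and $\delta=(1-\kappa)/(\Lambda+3)$. For large $n$ we have $\|f(z)-z\|\le\delta s_n$, and hence

$$\|f(x_n)-Tx_n\|\le\Lambda s_n,\qquad G(x_n)\le\Lambda s_n^2,\qquad s_{n+1}\le2s_n.$$

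Choose $c>0$ and $r_j\to\infty$ with $\varphi(\delta r_j)\ge4cr_j^2$, and suppose that $s_n\in[r_j,2r_j]$. If $\|x_n-Tx_n\|\le\delta s_n$, then (2.4) gives $G(x_n)\le-\delta s_n^2$. Otherwise (2.2) gives $D(x_n)\ge cs_n^2$.

In both cases (2.3) yields $s_{n+1}\le s_n$ for $n\ge N$, where $N$ does not depend on $j$. Choosing $j$ with $r_j\ge s_N$, we get $s_n\le2r_j$ for all $n\ge N$, a contradiction.

(ii) For $0<\eta\le1$ and $r\ge0$, put

$$c_\eta=\sup_{t>0}\big(\min\{t,\varphi(2t)/t\}-\eta t\big),\qquad\sigma(r)=\inf_{0<\eta\le1}(\eta r+c_\eta).$$

Here $0\le c_\eta<\infty$ and $c_1=0$. Thus $\sigma$ is nondecreasing and $1$-Lipschitz, and

$$0<\min\{r,\varphi(2r)/r\}\le\sigma(r)\le r\qquad(r>0).$$

Also, $\varepsilon(r)=\sigma(r)/r$ is nonincreasing and tends to zero as $r\to\infty$.

Since $\|B^*\|>1$, there are unit vectors $v,v'$ and $\gamma>0$ with $B^*v'=(1+\gamma)v$. Let $U$ be the orthogonal reflection interchanging $v$ and $v'$, with $U=I$ if $v=v'$. Define

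$$Tx=(1-\varepsilon(\|x\|))Ux,\qquad T0=0.$$

This mapping satisfies (1.3). The function $\rho(r)=r-\sigma(r)$ is $1$-Lipschitz with $0\le\rho(r)\le r$. For unit vectors $e,e'$, therefore,

$$\|T(re)-T(se')\|^2=(\rho(r)-\rho(s))^2+\rho(r)\rho(s)\|e-e'\|^2\le\|re-se'\|^2,$$

so $T$ is nonexpansive. To check (2.2), let $r=\|x\|>0$. If $\sigma(r)=r$, then $Tx=0$ and we use $\varphi(r)\le r^2$. Otherwise,

$$\|x\|^2-\|Tx\|^2\ge r\sigma(r)\ge\varphi(2r)\ge\varphi(\|x-Tx\|).$$

Thus $T\in\mathcal S_\varphi$.

Write $t_n=\langle x_n,v\rangle$ for odd $n$ and $t_n=\langle x_n,v'\rangle$ for even $n$. Start from $x_1=t_1v$, where $t_1>2\|b\|/\gamma$ and $\varepsilon(t_1)<\min\{1/2,\gamma/10\}$. Suppose that $n$ is odd and $t_n\ge t_1$. Put $\varepsilon_n=\varepsilon(t_n)$ and $\alpha_n=10\varepsilon_n/\gamma$. Since $\|x_n\|\ge t_n$,

$$t_{n+1}\ge\alpha_n(1+\gamma/2)t_n+(1-\alpha_n)(1-\varepsilon_n)t_n\ge(1+4\varepsilon_n)t_n.$$

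Consequently,

$$\langle Tx_{n+1},v\rangle\ge(1-\varepsilon_n)(1+4\varepsilon_n)t_n>(1+\varepsilon_n)t_n.$$

A sufficiently small $\alpha_{n+1}\in(0,\alpha_n)$ therefore gives $t_{n+2}\ge t_n+\sigma(t_n)\ge t_n+\sigma(t_1)$. Hence $\|x_n\|\to\infty$ and $\alpha_n\to0$. Finally, $1+\|x_{n+1}\|\le(1+K\alpha_n)(1+\|x_n\|)$, which forces $\sum_n\alpha_n=\infty$. □

For affine mappings, pseudocontractivity need not be assumed separately.

**Corollary 2.8.** *Let $f(x)=Bx+b$ on $H$, with $B$ bounded and linear.*

(i) *If $f\ne I$, then $(f,\{\alpha_n\})$ is convergent for all admissible $\{\alpha_n\}$ if and only if $\|B\|<1$.*

(ii) *For admissible parameters satisfying* (C3), *the pair is convergent if $\mu(B)<1$ and explosive if $\mu(B)>1$.*

(iii) *If $\|B\|>2$, then the pair is explosive for all admissible parameters. When $\dim H\ge2$, the constant $2$ cannot be lowered.*

(iv) *If $H$ is a complex Hilbert space regarded as a real one and $B$ is complex linear, then $\mu(B)$ equals the numerical radius $w(B)=\sup_{\|x\|=1}|(Bx,x)|$, where $(\cdot,\cdot)$ is the complex inner product.*

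*Proof.* (i) Sufficiency is Theorem 1.1. Suppose that $\|B\|\ge1$, and choose $p$ with $f(p)\ne p$. The parallelogram law gives

$$\sup_{\|x-p\|=r}\|f(x)-p\|^2\ge r^2\|B\|^2+\|f(p)-p\|^2>r^2$$

for all $r>0$. Hence Theorem 2.1(ii) applies.

(ii) We have $\mu(f)=\mu(B)$, and cycles of length one give $\langle Bx,x\rangle\le\mu(B)\|x\|^2$. Now apply Theorem 2.2.

(iii) The cycles $v,v'$ and $v,v',-v,-v'$ have means $\frac12(\langle Bv,v'\rangle\pm\langle Bv',v\rangle)$. Thus $\mu(B)\ge\|B\|/2$, and Theorem 2.2(i) applies. For $0<t<1$, Lemma 2.7 gives $\|tB_1\|=2t$ and $\mu(tB_1)=t$. Together with (ii), this proves sharpness.

(iv) Expand a cycle as $v_j=\sum_{k=0}^{m-1}\zeta^{jk}\xi_k$, where $\zeta=\exp(2\pi i/m)$. Then $\sum_k\|\xi_k\|^2=1$, and the mean of the cycle is

$$\operatorname{Re}\sum_k\zeta^{-k}(B\xi_k,\xi_k)\le w(B).$$

Cycles with a single nonzero $\xi_k$ give the reverse inequality, since the roots of unity are dense in the circle. □

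*Remark 2.9.* Resonance between oscillating parameters and a periodic mapping is a known obstruction for Halpern's iteration; see Suzuki [12]. Theorem 1.1 excludes it for contractions and $T\in\mathcal S$. The constructions above recover it far from the fixed point when $f$ is not a contraction. We claim no novelty for the averaged case of Theorem 2.3(i), which can also be reduced to [8] by transferring a multiple of the identity from $T$ to $f$.

*Remark 2.10.* Both behaviors occur when $\mu(f)=1$. On $\mathbb R$, the mappings $f_\pm(x)=-x\pm\operatorname{arsinh}x$ are Lipschitz and nonincreasing, and $\mu(f_\pm)=1$. The mapping $f_+$ satisfies (R). For $f_-$ and any admissible parameters, put $x_n=(-1)^ns_n$, where $s_{n+1}=s_n+\frac12\alpha_n\operatorname{arsinh}s_n$. If $s_1$ is large, this is a chain with $s_n\to\infty$.

*Example 2.11.* In a real space, $\mu(B)$ can be smaller than the numerical radius of the complexification $B_{\mathbb C}$. Let

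$$B=\begin{pmatrix}1&-1\\1&0\end{pmatrix},\qquad E=\frac1{\sqrt3}\begin{pmatrix}1&-2\\1&1\end{pmatrix},\qquad Q(\xi,\zeta)=\xi^2+\xi\zeta+\zeta^2.$$

Then $w(B_{\mathbb C})^2=\max_{0\le t\le1}(t^2+4t(1-t))=4/3$. For unit vectors $v=(\xi,\zeta)$ and $v'=(\xi',\zeta')$, expansion gives

$$\sqrt3\,\langle Bv,v'\rangle=2+\xi'\zeta'-\xi\zeta-Q(v'-Ev).$$

If $\mu(B)\ge2/\sqrt3$, there are cycles on which the mean of $Q(v_{j+1}-Ev_j)$ is arbitrarily small. Selecting two consecutive small terms and using compactness, we obtain a unit vector $v$ with $\|Ev\|=\|E^{-1}v\|=1$. These equations read $2\xi^2\mp2\xi\zeta+5\zeta^2=3$. They force $\xi\zeta=0$, in which case the left side is $2$ or $5$. Hence $\mu(B)<w(B_{\mathbb C})$.

## 3. Conclusion

On a Hilbert space, the contraction hypothesis of Theorem 1.1 is necessary for continuous affine viscosity terms other than the identity. Among Lipschitz strong pseudocontractions, its exact replacement is (R). Slowly varying parameters permit all such mappings with $\mu(f)<1$, while no admissible parameters permit $\mu(f)>1$. In dimension at least two, (C3) describes exactly the parameters that reach this threshold. Unbounded proper convex subsets of $H$ are not treated here.
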